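# The length of cooperative inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative inference a teacher and a learner reason about each other recursively, and the rounds of this recursion are those of Sinkhorn iteration. The recursion is known to converge for every discrete model. We ask how much the agents can change their minds on the way. With $u$ data, $v$ concepts and uniform priors, the learner's matrix travels a total $\ell_1$ distance of at most $u(v-1)$, whatever the entries of the model. For $n\times n$ models the worst case lies between $n^2-5n$ and $n^2-n$. The same analysis gives an algorithm that approximates round $k$ in time polynomial in $\log k$. With general priors, the learner can reverse an interpretation exponentially many times, and predicting round $k$ is PSPACE-complete, even for positive matrices.

## 1 Introduction

Models of teaching and of pragmatic language use describe agents who reason about each other's reasoning (Frank and Goodman, 2012; Shafto et al., 2014). Yang et al. (2018) identified this recursion with Sinkhorn iteration and introduced the cooperative index to measure its success. Wang, Paranamana and Shafto (2019) showed that the recursion converges for every rectangular model, and they described, perturbed and bounded its limit.

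Agents who reason to a finite depth use an iterate, so it matters how the iterates behave before they settle. Convergence rates for Sinkhorn iteration are by now very precise (Franklin and Lorenz, 1989; Altschuler et al., 2017; He, 2026; G. Wang, 2026a). They necessarily depend on the entries of the model, because one small entry can postpone a change of interpretation for arbitrarily long. This leaves open how many such changes there can be, and whether they can be predicted without carrying out the recursion.

The answers depend on the priors. (a) Section 3.1 bounds the total change under uniform priors by the dimensions of the model alone. (b) Section 3.2 shows that the leading constant is optimal, and that the cooperative index can rise and fall linearly many times. (c) Section 4 shows that exponentially many rounds can be skipped in polynomial time. (d) Section 5 shows that general priors allow exponentially many reversals and make prediction PSPACE-complete. Section 6 discusses related work and Section 7 concludes.

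## 2 Overview and Background

A *model* is a non-negative $u\times v$ matrix $\mathbf M=(m_{ij})$ without zero rows or columns. Its rows are data $d_i$ and its columns are concepts $h_j$. Its *pattern* is the set of its positive entries. The priors are positive weights $a_i$ on data and $b_j$ on concepts, whose normalization has no effect below. *Uniform priors* means $a_i=b_j=1$. We write $\|\cdot\|_1$ for the sum of the absolute values of the entries, and $\|\cdot\|$ for their maximum.

**Definition 1.** Let $\mathbf L^0$ be the row normalization of $\mathbf M$. The **rounds of cooperative inference** are given by

$$c^k_j=\sum_i a_il^k_{ij},\qquad t^k_{ij}=\frac{a_il^k_{ij}}{c^k_j},\qquad l^{k+1}_{ij}=\frac{b_jt^k_{ij}}{\sum_p b_pt^k_{ip}}.$$

Here $l^k_{ij}$ is the learner's posterior of $h_j$ given $d_i$, and $t^k_{ij}$ is the teacher's probability of choosing $d_i$ for $h_j$. This is Sinkhorn iteration with marginals $a$ and $b$ (Wang et al., 2020). Under uniform priors it alternates row and column normalization.

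**Example 2.** Take uniform priors and the four rows $(1,0)$, $(1,0)$, $(1,\delta)$, $(0,1)$. If $p$ is the posterior of $h_2$ given $d_3$, a round multiplies the odds $p/(1-p)$ by $(3-p)/(1+p)$. For small $\delta$, the learner reads $d_3$ as $h_1$ for about $\log_3(1/\delta)$ rounds, and as $h_2$ afterwards.

**Definition 3.** The **length** of cooperative inference and the **cooperative index at round $k$** are

$$\operatorname{len}(\mathbf M)=\sum_{k\ge0}\|\mathbf L^{k+1}-\mathbf L^k\|_1,\qquad \mathrm{CI}_k=\frac1v\sum_{i,j}l^k_{ij}t^k_{ij}.$$

The **dispersion** of a vector $x$ is $G(x)=\sum_{j<p}|x_j-x_p|$.

We will also use logarithmic coordinates. For $y\in\mathbb R^v$, put

$$l_{ij}(y)=\frac{m_{ij}e^{y_j}}{\sum_pm_{ip}e^{y_p}},\quad c_j(y)=\sum_ia_il_{ij}(y),\quad w_j(y)=\log\frac{c_j(y)}{b_j},\quad Sy=y-w(y).$$

Then $\mathbf L^k=\mathbf L(S^k0)$. The formula

$$(Sy)_j=\log b_j-\log\sum_i\frac{a_im_{ij}}{\sum_pm_{ip}e^{y_p}}$$

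shows that $S$ preserves the coordinatewise order and commutes with adding constants. This gives the standard inequality

$$\|Sy-Sy'\|\le\|y-y'\|.\tag{1}$$

In computational statements, each positive entry is given as $m_{ij}=2^{-C_{ij}}$ with an integer cost $C_{ij}$, as in entropic optimal transport (Cuturi, 2013). The priors are positive integers. Costs, priors and the round number $k$ are written in binary.

## 3 Length under uniform priors

Priors are uniform in this section and the next. Proofs omitted from the main text are in the supplemental material.

### 3.1 Upper Bound

Each round averages the column sums. The following inequality measures how much dispersion this removes.

**Proposition 4.** *Let $Q=(q_{jp})$ be symmetric, positive semidefinite and doubly stochastic. For every real vector $x$,*

$$\sum_{j,p}q_{jp}|x_j-x_p|\le G(x)-G(Qx).$$

**Theorem 5.** *For every model and every $k\ge0$,*

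$$\|\mathbf L^{k+1}-\mathbf L^k\|_1\le G(c^k)-G(c^{k+1}).\tag{2}$$

*Consequently $\operatorname{len}(\mathbf M)\le u(v-1)$ and $\sum_k\|\mathbf T^{k+1}-\mathbf T^k\|_1\le v(u-1)$.*

*Proof.* Drop the superscript $k$. Let $r_i=\sum_jt_{ij}$ and $Q=\mathbf T^\top\operatorname{diag}(1/r_i)\,\mathbf T$. This matrix is symmetric, positive semidefinite and doubly stochastic. Since $\sum_pt_{ip}c_p=1$, we have

$$(Qc)_j=\sum_i\frac{t_{ij}}{r_i}=c^{k+1}_j$$

and

$$|l^{k+1}_{ij}-l_{ij}|=t_{ij}\Big|\frac1{r_i}-c_j\Big|\le\sum_p\frac{t_{ij}t_{ip}}{r_i}|c_p-c_j|.$$

Sum over $i,j$ and apply Proposition 4 to obtain (2). The right side of (2) telescopes, and $G(c^0)\le(v-1)\sum_jc^0_j=u(v-1)$. For the teacher, apply the result to the transpose of $\mathbf L^0$. $\Box$

In Example 2, equality holds in (2) at every round. A sequence of finite length converges, so Theorem 5 also implies the convergence theorem of Wang et al. (2019).

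**Corollary 6.** *For every model, $\sum_k|\mathrm{CI}_{k+1}-\mathrm{CI}_k|<2u$. If $\mathbf M$ is square with a positive diagonal and $\Phi(\mathbf M)$ is its limit, then*

$$\|\mathbf L^k-\Phi(\mathbf M)\|_1\le G(c^k).$$

*Proof.* The first claim follows from $|l't'-lt|\le|l'-l|+|t'-t|$ for numbers in $[0,1]$. For the second, sum (2) from $k$ onward. $\Box$

In the second case the limit is doubly stochastic (Sinkhorn and Knopp, 1967), so $G(c^k)\to0$. The current column sums therefore certify the distance to the limit, with no condition number.

### 3.2 Lower Bound

As Example 2 shows, a very small entry is ignored for a long time. By giving entries very different sizes, we can make them take effect one at a time.

**Theorem 7.** *For every $n\ge5$ there is a positive $n\times n$ model with $\operatorname{len}(\mathbf M)\ge n^2-5n$. For this model, $\mathrm{CI}_k$ falls from above $0.9$ to below $2/3$ at least $n/10-4$ times.*

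*Proof.* Let $m=n-3$. Take data $d_1,\dots,d_m,d_*$, concepts $h_1,\dots,h_m,h_*$, two spare data and two spare concepts. Make $h_*$ consistent with every datum except $d_*$, and make $d_*$ consistent with every concept except $h_*$. For $1\le t\le2m-1$, let $E_t$ be this pattern together with the first $t$ edges of the path

$$h_1,\ d_1,\ h_2,\ d_2,\ \dots,\ h_m,\ d_m.$$

Call the endpoints of these $t$ edges *active*. We claim that every model with pattern $E_t$ has the following limit $\mathbf L^{(t)}$.

- Inactive data other than $d_*$ are read as $h_*$.
- The row $d_*$ is uniform on the inactive concepts other than $h_*$.
- If $t=2s-1$, then $d_i$ is read as $h_i$ for $i\le s$.
- If $t=2s$, then $d_i$ gives mass $i/(s+1)$ to $h_{i+1}$ and the rest to $h_i$, for $i\le s$.

In $\mathbf L^{(t)}$, column $h_*$ has sum at least $2$. The active columns have a common sum, $1$ or $s/(s+1)$, and the remaining columns have a common sum of at most $1/2$. So every row uses only columns of least sum among those consistent with it.

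The true limit has this property too. If $m_{ij},m_{ip}>0$, a round multiplies $l_{ip}/l_{ij}$ by $c_j/c_p$. Hence $c_j<c_p$ in the limit forces $l^k_{ip}\to0$.

The property is the first-order condition for minimizing $\sum_jc_j^2$ over row-stochastic matrices supported on $E_t$. By strict convexity in $c$, the true limit has the same column sums as $\mathbf L^{(t)}$. It follows that active data avoid $h_*$, and that the inactive concepts use up the row $d_*$. What remains is a path, on which the row and column sums determine all entries. This proves the claim.

Now start from a model with pattern $E_1$, and choose $k_1$ with $\|\mathbf L^{k_1}-\mathbf L^{(1)}\|_1<\varepsilon$. Suppose $k_1,\dots,k_t$ have been chosen. Each iterate is continuous in the model, so we can add the next edge with a weight small enough to preserve the $t$ inequalities already obtained. By the claim, some $k_{t+1}>k_t$ satisfies $\|\mathbf L^{k_{t+1}}-\mathbf L^{(t+1)}\|_1<\varepsilon$. At the end, replace all zeros by sufficiently small positive numbers.

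For $1\le s<m$, we have

$$\|\mathbf L^{(2s)}-\mathbf L^{(2s-1)}\|_1\ge s,\qquad \|\mathbf L^{(2s+1)}-\mathbf L^{(2s)}\|_1\ge s+2.$$

These bounds add up to $(m-1)(m+2)=n^2-5n+4$, which gives the length bound for small $\varepsilon$.

The cooperative index of $\mathbf L^{(2s-1)}$ is $(s+2)/n$. That of $\mathbf L^{(2s)}$ is

$$\frac1n\Big(2+\frac{s+1}{s}\cdot2\sum_{i=1}^s\frac{i^2}{(s+1)^2}\Big)=\frac{2s+7}{3n}<\frac23.$$

So each $s$ with $0.9n\le s\le n-4$ gives one fall. $\Box$

Thus the worst-case length for $n\times n$ models is $n^2-O(n)$, and the worst-case total variation of the cooperative index is $\Theta(n)$.

## 4 Skipping rounds

Theorem 5 suggests that most rounds can be skipped. It does not give an algorithm by itself, because a tiny error in the column sums accumulates over exponentially many rounds and shifts the time of a later change. We control this error with an implicit step.

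**Definition 8.** For an integer $t\ge0$, the **jump** $J_ty$ is the solution $z$ of

$$z=y-t\,w(z).$$

Write $g(y)=G(c(y))$ and $\Delta_t=\Delta_t(y)=g(y)-g(J_ty)$.

The jump is the unique fixed point of $z\mapsto(y+tSz)/(1+t)$, which is a contraction by (1).

Let $n=\max(u,v,2)$ and $N=2n$, so that $0\le g\le n^2$. Call $y$ *tame* if $\|w(y)\|\le\log N$. After one round the column sums lie in $[1/v,u]$, so $\|w(S0)\|\le\log n$.

**Proposition 9.** *Let $y$ be tame and $t\ge1$.*

1. *We have $\Delta_t\ge0$, and neither $S$ nor $J_t$ increases $\|w\|$.*
2. *If $\Delta_t\le1/(2N)$, then $\|S^ty-J_ty\|\le2Nt\Delta_t$.*
3. *We have $\Delta_1\le N^4\big(g(y)-g(Sy)\big)$ and $\Delta_{t+1}\le N^8\Delta_t$.*
4. *If $0<t\Delta_t\le1$, then $\operatorname{dist}(g(J_ty),\mathbb Z)\le N^4\sqrt{\Delta_t/t}$.*

Part 4 reflects the structure of the stable pairs of Wang et al. (2019). A stable pair is block diagonal, and a block of size $u_i\times v_i$ has column sums $u_i/v_i$. Its dispersion $\sum_{i<i'}|u_iv_{i'}-u_{i'}v_i|$ is therefore an integer. Part 4 says that the recursion can slow down only near these integer values, of which there are at most $n^2$.

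**Theorem 10.** *Under uniform priors, a deterministic algorithm computes all entries of $\mathbf L^k$ and $\mathbf T^k$ to within $\varepsilon$ in time polynomial in the encoding length of $\mathbf M$, in $\log k$, and in $1/\varepsilon$.*

*Proof.* We first use exact arithmetic. Assume $k\ge2$, and fix $0<\tau\le N^{-11}$. Start at $y=S0$ with $R=k-1$ rounds remaining. While $R>0$, make the first applicable move.

- **Step.** If $\Delta_1>\tau$, replace $y$ by $Sy$ and lower $R$ by $1$.
- **Final jump.** If $R\Delta_R\le\tau$, replace $y$ by $J_Ry$ and stop.
- **Ordinary jump.** Otherwise find $2\le t\le R$ with $(t-1)\Delta_{t-1}\le\tau<t\Delta_t$. Replace $y$ by $J_ty$ and lower $R$ by $t$.

Bisection finds such a $t$ in $O(\log k)$ trials, and needs no monotonicity in $t$. All states are tame by part 1 of Proposition 9. By part 3, every jump has $t\Delta_t\le2N^8\tau$. By part 2, it then differs from $t$ true rounds by at most $4N^9\tau$. By (1), these errors at most add up.

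To count the moves, put $\gamma=\sqrt\tau/N^4$ and

$$\psi(x)=\frac\tau k+\gamma\operatorname{dist}(x,\mathbb Z),\qquad\Psi(x)=\int_0^x\frac{ds}{\psi(s)}.$$

Then

$$0\le\Psi(g)\le\Psi(n^2)=\frac{2n^2}\gamma\log\Big(1+\frac{\gamma k}{2\tau}\Big)\le\frac{N^6}{\sqrt\tau}\log\Big(1+\frac k\tau\Big)=:P.$$

Since $\psi\le1$, a step lowers $\Psi(g)$ by at least $\tau/N^4$, by part 3.

An ordinary jump has $\Delta_t>\tau/t\ge\tau/k$, and part 4 gives

$$\gamma\operatorname{dist}(g(J_ty),\mathbb Z)\le\sqrt{\tau\Delta_t/t}\le\Delta_t.$$

Hence $\psi\le3\Delta_t$ on the interval $[g(J_ty),g(y)]$, which has length $\Delta_t$. So the jump lowers $\Psi(g)$ by at least $1/3$.

There are therefore at most $N^4P/\tau$ steps and $3P+1$ jumps. The total error in $y$ is

$$O\big(N^{15}\sqrt\tau\log(1+k/\tau)\big).$$

This is below $\varepsilon/10$ for a choice of $1/\tau$ that is polynomial in $N$, $\log k$ and $1/\varepsilon$. That suffices, because the entries of $\mathbf L$ and $\mathbf T$ are $4$-Lipschitz in $y$. The supplemental material shows that each jump can be computed in polynomial time and that polynomially many bits of precision are enough. $\Box$

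**Remark 11.** Integer priors with totals $A$ and $B$ reduce to uniform priors. Replace row $i$ by $a_i$ copies and column $j$ by $b_j$ copies, with entries $m_{ij}/b_j$. Summing over the copies of a column recovers the original learner at every round. So the length is at most $A(B-1)$, and Theorem 10 holds with an extra factor polynomial in $A$ and $B$.

## 5 General priors

When priors have very different scales, a likely concept can influence an unlikely one while being almost unaffected in return. We use this one-way influence to build circuits.

**Definition 12.** A **circuit** is a list of integer-valued *signals* $x_1(k),\dots,x_v(k)$, defined for $k\ge0$, with $v\ge2$ and $x_1\equiv0$. An *input* for $x_j$ is a function $\max_p(x_p+o_p)$, where $p$ ranges over a nonempty set of indices below $j$ and the $o_p$ are integers. Each signal is of one of three types.

- A **source** is $x(k)=x(0)+sk$, with $s\in\{-1,0,1\}$.
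- A **minimum** is $x=\min(\alpha,\beta)$, for inputs $\alpha,\beta$.
- A **latch** has inputs $\alpha\le\beta$. It satisfies $x(0)=\alpha(0)$ and
$$x(k+1)=\min\big(\beta(k+1),\max(\alpha(k+1),x(k))\big).$$

A latch keeps its value until one of its inputs pushes it. Maxima are obtained as minima with $\alpha=\beta$. By induction, every signal changes by at most $1$ per round.

**Proposition 13.** *Given a circuit and a horizon $K\ge2$, put $E=v(\log_2(Kv)+18)+5$. In polynomial time one can construct priors and a positive model, with $v$ concepts and at most $3v+1$ data, that has a datum $d$ with the following property. At each round $k\le K$, the learner's posterior of $h_v$ given $d$ is above $0.9$ if $x_v(k)\ge E$, and below $0.1$ if $x_v(k)\le-E$.*

**Example 14 (a clock).** Let $K=2^{r+1}W$ for positive integers $r$ and $W$. Define $z_1,\dots,z_r$ by

$$z_1(k)=k-K/2,\qquad z_{i+1}=|z_i|-K/2^{i+1}.$$

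Both $z_i$ and $-z_i$ can be built as signals, since $|z|=\max(z,-z)$ and $-|z|=\min(z,-z)$. So can the shifted functions $\pm z_i(k+W)$.

Call the $2^i$ equal subintervals of $[0,K]$ the *intervals of level $i$*. By induction, on each interval of level $i-1$ the function $z_i$ is linear with slope $\pm1$ and vanishes at the midpoint. In particular, at the midpoint of an interval of level $r$ we have $|z_i|\ge W$ for all $i$.

**Theorem 15.** *For every $r\ge1$ there are priors and a positive model, with $2r+1$ concepts and at most $6r+4$ data, for which one entry of $\mathbf L^k$ crosses the interval $[0.1,0.9]$ at least $2^{r-1}$ times.*

*Proof.* Take the zero signal and the signals $\pm z_i$, with $z_r$ last. Since $E$ grows logarithmically in $W$, we can choose $W\ge E$. On each of the $2^{r-1}$ intervals of level $r-1$, the signal $z_r$ takes both values $W$ and $-W$. Apply Proposition 13. $\Box$

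The clock runs through all truth assignments, and latches can remember what happened at earlier ones.

**Theorem 16.** *The following promise problem is PSPACE-complete. Given a positive model, priors, a round $k$ and indices $i,j$, decide whether $l^k_{ij}>0.9$ or $l^k_{ij}<0.1$.*

*Proof.* For membership, iterate $S$ with a rounding error of at most $1/(100k)$ per round. By (1) the errors at most add up, and $\|S^k0\|\le k\|S0\|$. So polynomially many bits suffice.

For hardness, take a quantified Boolean formula with variables $\xi_1,\dots,\xi_r$, quantified in this order, whose quantifier-free part is in conjunctive normal form. Deciding its truth is PSPACE-complete (Stockmeyer and Meyer, 1973). Use Example 14 with $W=W_r$, where $W_i=3^iW_0$.

On an interval of level $i$, set $\xi_i$ true if $z_i$ is positive in its interior, and false otherwise. The two halves of an interval of level $i-1$ receive opposite values. An interval $I$ of level $i$, together with its ancestors, fixes $\xi_1,\dots,\xi_i$. Call $I$ *true* if the remaining quantified formula is true under this assignment. Let $s(I)$ be the right endpoint of $I$ minus $W$.

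We construct signals $V_r,\dots,V_0$ such that, for every interval $I$ of level $i$,

$$V_i(s(I))\ge W_i\ \text{ if $I$ is true},\qquad V_i(s(I))\le-W_i\ \text{ otherwise}.\tag{3}$$

Let $V_r$ be the minimum over clauses of the maximum of their literals, where $z_i$ stands for $\xi_i$ and $-z_i$ for its negation. At level $r$, the time $s(I)$ is the midpoint of $I$, so (3) holds.

Given $V_i$, put $U(k)=|z_i(k+W)|-W_{i-1}$. Let $H$ be the latch with inputs

$$\alpha=\min(V_i,-U),\qquad\beta=\max(V_i,U).$$

These need only a bounded number of auxiliary signals, and $\alpha\le V_i\le\beta$.

Let $I$ have level $i-1$, with left half $I'$ and right half $I''$. Put $s=s(I')$. For $0\le t\le s(I)-s$ we have $U(s+t)=t-W_{i-1}$.

If $I'$ is true, then $H(s)\ge\alpha(s)=W_{i-1}$. Moreover,

$$\beta(s+t)\ge\max(3W_{i-1}-t,\ t-W_{i-1})\ge W_{i-1},$$

so $H(s(I))\ge W_{i-1}$. If $I'$ is false, then likewise $H(s)\le\beta(s)=-W_{i-1}$ and $\alpha(s+t)\le-W_{i-1}$, so $H(s(I))\le-W_{i-1}$.

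At time $s(I)=s(I'')$, therefore, $H$ records the truth value of $I'$ and $V_i$ records that of $I''$. Set $V_{i-1}=\max(H,V_i)$ if $\xi_i$ is existential, and $V_{i-1}=\min(H,V_i)$ if it is universal. This gives (3) at level $i-1$.

The number of signals is polynomial and does not depend on $W_0$. Since $K=2\cdot6^rW_0$, a polynomially large $W_0$ satisfies $W_0\ge E$. Apply Proposition 13 with last signal $V_0$. The learner's posterior at round $K-W$ decides the formula. $\Box$

By Remark 11, the same problem is solvable in polynomial time when the priors are written in unary. Unless $\mathrm P=\mathrm{PSPACE}$, the dependence on $A$ and $B$ in that remark cannot be made polylogarithmic.

## 6 Connections to other work

**Matrix scaling.** Gietl and Reffel (2013) proved that the even and odd Sinkhorn iterates converge for arbitrary marginals. Aas (2014) and Hayashi et al. (2022) described the block structure of the limits. The closest work to Section 3 is that of Brossard and Leuridan (2018). They analyze the marginals through products of stochastic matrices and prove that these products have finite variation. For doubly stochastic $Q$ with diagonal entries bounded below, they bound $\|Qx-x\|_1$ by a multiple of the loss of dispersion. The averaging recursion and the use of $G$ are thus already in their paper. Proposition 4 needs no bound on the diagonal and controls the whole exchange $\sum q_{jp}|x_j-x_p|$, which is what gives a sharp bound for the matrices themselves. Related estimates for consensus dynamics are due to Chazelle (2011) and Hendrickx and Tsitsiklis (2013).

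**Optimal transport.** Large costs correspond to weak entropic regularization. G. Wang (2026b) studies the effective dynamics of Sinkhorn iteration in that regime. Our upper bounds hold at every level of regularization, and Theorem 10 approximates a specified iterate. The jump is an implicit Euler step in the sense of Crandall and Liggett (1971), and it solves an unbalanced transport problem of the kind considered by Chizat et al. (2018). Estimating the error of such a step from the decrease of an energy is an idea from a posteriori error analysis (Nochetto et al., 2000). The polynomial bound on the number of jumps comes from the integrality in Proposition 9(4).

**Complexity of trajectories.** Theorems 15 and 16 parallel results on pivoting algorithms. These include exponentially long runs of flow algorithms (Zadeh, 1973) and the hardness of predicting the simplex method (Adler et al., 2014; Disser and Skutella, 2015; Fearnley and Savani, 2015). We know of no earlier result of this kind for Sinkhorn iteration, which has no pivoting rule and converges geometrically on positive matrices.

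**Other connections.** The growing path in Theorem 7 adapts a standard example for online matching under edge arrivals (see Bernstein and Dudeja, 2020). The latch is the play operator of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989).

## 7 Conclusion

Under uniform priors, the size of a model limits how much cooperative agents can revise their beliefs, and any depth of reasoning can be predicted efficiently. Under general priors, the same recursion can evaluate quantified Boolean formulas. We have not determined whether the length under general priors has an upper bound in terms of $u$ and $v$ alone. By Theorem 15, such a bound would be at least exponential. The polynomial in Theorem 10 has large degree, and it is also open whether its dependence on $1/\varepsilon$ can be made polylogarithmic.

## A Supplemental Material

**Proof of Proposition 4.** Adding a constant to $x$ changes neither side, so assume $x\ge0$ and write $x=\int_0^\infty\mathbf 1_{\{x>t\}}\,dt$. The left side and $G(x)$ are the integrals of their values on these indicators, while $G(Qx)\le\int G(Q\mathbf 1_{\{x>t\}})\,dt$. It therefore suffices to treat $x=\mathbf 1_J$ with $0<s:=|J|<v$.

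Put $f=Qx$. Its entries lie in $[0,1]$ and sum to $s$. The left side is $2\varphi$, where $\varphi=\sum_{j\notin J}f_j=s-\langle x,Qx\rangle$. The eigenvalues of $Q$ lie in $[0,1]$, so $\langle x,Qx\rangle\ge\langle f,f\rangle$. Thus

$$\varphi\le\sum_jf_j(1-f_j).\tag{4}$$

Relabel so that $f_1\ge\dots\ge f_v$, and put

$$\mu=\sum_{j>s}f_j=\sum_{j\le s}(1-f_j),\qquad\theta=(1-f_s)+f_{s+1}.$$

We have $G(f)=\sum_j(v+1-2j)f_j$ and $G(x)=s(v-s)=\sum_{j\le s}(v+1-2j)$. Using the two expressions for $\mu$, we get

$$G(x)-G(f)=\sum_{j\le s}(2s+1-2j)(1-f_j)+\sum_{j>s}(2j-2s-1)f_j.$$

The coefficients equal $1$ for $j=s,s+1$ and are at least $3$ otherwise. Hence

$$G(x)-G(f)\ge\max(2\mu,\ 6\mu-2\theta).$$

If $J=\{1,\dots,s\}$, then $\varphi=\mu$ and we are done. Otherwise $\varphi\ge\mu+f_s-f_{s+1}=\mu+1-\theta$. On the other hand, (4) gives

$$\varphi\le2\mu-(1-f_s)^2-f_{s+1}^2\le2\mu-\tfrac12\theta^2\le2\mu-\theta+\tfrac12.$$

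Comparing the two bounds shows that $\mu\ge1/2$. Therefore $2\varphi\le4\mu-2\theta+1\le6\mu-2\theta$. $\Box$

**Proof of Proposition 9.** Let $z=J_ty$, $\omega=w(z)$ and $\Delta=\Delta_t$. Column sums are at most $n$, so for all $y',y''$,

$$|g(y')-g(y'')|\le n^2\|c(y')-c(y'')\|\le n^3\|w(y')-w(y'')\|.\tag{5}$$

*Part 1.* By (1), $\|w(Sy)\|=\|Sy-S^2y\|\le\|w(y)\|$. Also $(1+t)(z-y)=t(Sz-y)$ and $\|Sz-y\|\le\|z-y\|+\|w(y)\|$. These give $t\|\omega\|=\|z-y\|\le t\|w(y)\|$.

Order the columns so that $\omega_1\ge\dots\ge\omega_v$. For real $s$, put $y^{(s)}=y-s\omega$. Then $y^{(t)}=z$ and $y^{(t+1)}=Sz$. Along this line,

$$\frac{dl_{ij}}{ds}=-\sum_pl_{ij}l_{ip}(\omega_j-\omega_p),$$

and so

$$\Big\|\frac{d\mathbf L}{ds}\Big\|_1\le D(s):=2\sum_i\sum_{j<p}l_{ij}l_{ip}(\omega_j-\omega_p).$$

Let $\Gamma(s)=\sum_j(v+1-2j)\,c_j(y^{(s)})$. Then $\Gamma(0)\le g(y)$, $\Gamma(t)=g(z)$, and

$$-\Gamma'(s)=2\sum_i\sum_{j<p}(p-j)\,l_{ij}l_{ip}(\omega_j-\omega_p)\ge D(s).$$

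Consequently,

$$0\le\int_0^tD(s)\,ds\le\Delta,\qquad\|c(y^{(s)})-c(z)\|_1\le\Delta\quad(0\le s\le t).\tag{6}$$

*Part 2.* The entries of $c(z)$ are at least $1/N$. By (6), those of $c(y^{(s)})$ are at least $1/(2N)$. Hence

$$\|Sy^{(s)}-y^{(s+1)}\|=\|w(y^{(s)})-\omega\|\le2N\Delta.$$

Sum over $s=0,\dots,t-1$ and use (1).

*Part 3.* Let $z^*=J_{t+1}y$ and $\zeta=w(z^*)-\omega$. Then

$$Sz-z^*=(t+1)\zeta,\qquad S^2z-Sz^*=(t+2)\zeta-(w(Sz)-\omega).$$

By (1), $\|\zeta\|\le\|w(Sz)-\omega\|$. Both $z$ and $Sz$ are tame, so (5) gives

$$\Delta_{t+1}\le\Delta_t+n^3N\,\|\mathbf L(Sz)-\mathbf L(z)\|_1.\tag{7}$$

This argument also works for $t=0$, where $z=y$. In that case (7) and (2) give the bound on $\Delta_1$.

Now let $t\ge1$. Since $\|\omega\|\le\log N$, each entry of $\mathbf L(y^{(s+1)})$ is at most $N^2$ times the corresponding entry of $\mathbf L(y^{(s)})$. So $D(s+1)\le N^4D(s)$, and (6) gives $\|\mathbf L(Sz)-\mathbf L(z)\|_1\le N^4\Delta$. By (7), $\Delta_{t+1}\le(1+n^3N^5)\Delta\le N^8\Delta$.

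*Part 4.* Put $\delta=\sqrt{\Delta/t}$. Since $t\Delta\le1$, we have $\Delta\le\delta$. By (6), some $s\in[0,t]$ has $D(s)\le\delta^2$.

Call $r$ a *gap* if $\omega_r-\omega_{r+1}\ge\delta$. For a gap $r$, let $\pi_i=\sum_{j\le r}l_{ij}(y^{(s)})$. Then

$$\sum_i\operatorname{dist}(\pi_i,\mathbb Z)\le2\sum_i\pi_i(1-\pi_i)\le D(s)/\delta\le\delta.$$

By (6), $\sum_{j\le r}c_j(z)$ is within $2\delta$ of an integer. This also holds for $r=0$ and $r=v$.

The gaps cut the columns into consecutive groups. For each group $X$, the sum $c(X)=\sum_{j\in X}c_j(z)$ is within $4\delta$ of an integer. Pairs of columns in different groups contribute

$$\sum_{X\text{ before }X'}\big(|X'|\,c(X)-|X|\,c(X')\big)$$

to $g(z)$, and this is within $4n^2\delta$ of an integer. A pair in the same group contributes at most $n|\omega_j-\omega_p|\le n^2\delta$. Thus

$$\operatorname{dist}(g(z),\mathbb Z)\le(4n^2+n^4/2)\,\delta\le N^4\delta.\qquad\Box$$

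**Finite precision in Theorem 10.** The jump $J_ty$ minimizes the convex function

$$F(z)=\sum_i\log\sum_jm_{ij}e^{z_j}+t\sum_je^{(y_j-z_j)/t},$$

because $\partial_jF=c_j(z)-e^{(y_j-z_j)/t}$. For tame $y$, the minimizer lies in the box $\|z-y\|\le t\lceil\log N\rceil$. On this box the partial derivatives of $F$ are bounded by $3N$, and $F$ is strongly convex with modulus at least $1/(3tN)$.

After factoring out the largest term of each inner sum, $F$ can be evaluated in time polynomial in the input length and the number of bits requested. The same holds for $S$ and $g$.

The ellipsoid method minimizes a convex Lipschitz function on a box to within $\eta$, using approximate evaluations. Its running time is polynomial in the dimension, the encoding lengths of the box and the Lipschitz constant, and $\log(1/\eta)$ (Grötschel et al., 1988, Section 4.3). By strong convexity, it computes $J_ty$ to polynomially many bits in polynomial time.

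Evaluate each tested quantity $t\Delta_t$ to within $\tau/2$. Then a step has $\Delta_1\ge\tau/2$, an ordinary jump has $t\Delta_t\ge\tau/2$, and every jump has $t\Delta_t\le3N^8\tau$. This changes only absolute constants in the proof.

Compute each new state to within $\xi=\tau/(kN)^3$. The map $w$ is $2$-Lipschitz by (1). So one rounding changes $\|w\|$ by at most $2\xi$ and, by (5), changes $\Psi(g)$ by at most $2n^3\xi k/\tau$. There are at most $k$ roundings. In total they raise $\|w\|$ by less than $\log2$, raise $\Psi(g)$ by at most $1$, and add at most $\tau$ to the final error. All states therefore remain tame, and the bounds on the number of moves and on the error keep their order. $\Box$

**Proof of Proposition 13.** We first construct a model that has zeros. Let $\rho=1/(1000K)$. Concept $h_j$ has prior $8\rho^j$, and signal $x_j$ contributes the following rows.

- A source of slope $s$ contributes one row, with entry $1$ in column $j$ and prior $2^{3-s}\rho^j$.
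- Any other signal contributes one row with entry $1$ in column $j$ and prior $\rho^j$, and one row for each of its two inputs. The row for an input $\max_p(x_p+o_p)$ has entry $1$ in column $j$ and entry $2^{o_p}$ in each of its columns $p$. The row for $\beta$ has prior $56\rho^j$. The row for $\alpha$ has prior $\theta\rho^j$, where $\theta=56$ for a minimum and $\theta=7$ for a latch.

Add the datum $d$, with entry $1$ in columns $1$ and $v$ and prior $\rho^{v+1}$. Then multiply each column $j$ by $2^{x_j(0)}$. Multiplying all priors by $\rho^{-v-1}$ makes them integers of polynomial length, without changing $S$.

Let $Y_j(k)=x_j(0)+(S^k0)_j/\log2$. The recursion becomes

$$Y_j(k+1)=Y_j(k)+3-\log_2\lambda,\qquad\lambda=c^k_j/\rho^j.$$

Rows of earlier signals do not meet column $j$. Rows of later signals, together with $d$, contribute an amount $\eta$ to $\lambda$, where

$$0\le\eta\le\frac{113\rho}{1-\rho}\le\frac1{8K}.$$

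We prove by induction on $j$ that

$$|Y_j(k)-x_j(k)|\le E_j:=j\big(\log_2(Kv)+18\big)\qquad(k\le K).\tag{8}$$

For a source, $\lambda=2^{3-s}+\eta$. The error then grows by at most $1/K$ per round, so it stays at most $1$.

For any other signal, drop the index $j$ and write $\sigma(x)=1/(1+2^{-x})$. Then

$$\lambda=1+\theta\,\sigma(Y-\tilde\alpha)+56\,\sigma(Y-\tilde\beta)+\eta,$$

where $\tilde\alpha=\log_2\sum_p2^{Y_p+o_p}$, and likewise for $\tilde\beta$. By induction,

$$|\tilde\alpha(k)-\alpha(k+1)|\le E_{j-1}+\log_2v+1,$$

and the same bound holds for $\beta$.

Put $e(k)=Y(k)-x(k)$ and $\Lambda=E_{j-1}+\log_2(v/\rho)+2$. We have $e(0)=0$. Since $1\le\lambda\le114$, we also have $|e(k+1)-e(k)|\le5$.

Suppose that $e(k)>\Lambda$. Then each input whose value at time $k+1$ is at most $x(k+1)$ has its $\sigma$ term at least $1-\rho$.

- For a minimum, or a latch with $x(k+1)=\beta(k+1)$, this applies to a term of weight $56$. So $\lambda\ge16$, $Y$ falls by at least $1$, and $e$ does not increase.
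- For a latch with $x(k+1)<\beta(k+1)$, we have $x(k+1)=\max(\alpha(k+1),x(k))$. So $x$ does not fall and $\lambda\ge8(1-\rho)$. Hence $e$ increases by at most $1/K$.

Suppose instead that $e(k)<-\Lambda$. Then each input whose value at time $k+1$ is at least $x(k+1)$ has its $\sigma$ term at most $\rho$. This always applies to $\beta$.

- For a minimum, or a latch with $x(k+1)=\alpha(k+1)$, it applies to both inputs. So $\lambda\le4$, $Y$ rises by at least $1$, and $e$ does not decrease.
- For a latch with $x(k+1)>\alpha(k+1)$, we have $x(k+1)\le x(k)$ and $\lambda\le8+56\rho+\eta$. Hence $e$ decreases by at most $1/K$.

It follows that $|e(k)|\le\Lambda+5+k/K\le E_j$, which proves (8).

Given $d$, the learner's odds of $h_v$ against $h_1$ are $2^{Y_v-Y_1}$, and $|Y_1|\le1$. By (8), these odds are at least $16$ when $x_v(k)\ge E$, and at most $1/16$ when $x_v(k)\le-E$.

It remains to make the model positive. Suppose its positive entries lie in $[2^{-Z_0},2^{Z_0}]$, and replace each zero by $2^{-Z}$. At the points $y=S^k0$ of the original orbit with $k\le K$, each $e^{y_j}$ lies in $[2^{-4K},2^{4K}]$. At these points the replacement changes each $l_{ij}(y)$ by at most $v\,2^{-Z+Z_0+8K}$.

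Moreover, $c_j(y)/b_j\ge1/8$ and $\sum_ia_i/b_j\le\rho^{-v}$. So a suitable $Z=O(Z_0+K+v\log K)$, which has polynomially many bits, changes both $Sy$ and $\mathbf L(y)$ by at most $1/(1000K)$ at these points. By (1), the new orbit stays within $1/1000$ of the old one for $K$ rounds. The posteriors change by less than $0.01$, which preserves the thresholds $0.9$ and $0.1$. $\Box$
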